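\documentclass[10pt,reqno,notitlepage]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\L{\mathcal{L}}
\def\G{\mathcal{G}}
\def\SE{\mathcal{E}}
\def\eps{\varepsilon}
\def\lam{\lambda}
\def\d{\partial}
\def\ind{\mathbb{I}}
\def\Pz{\Psi^{(0)}}
\def\Po{\Psi^{(1)}}

\begin{document}

\title{Optimal Investment Near Perfect Correlation:\\ When the Zeroth Order Strategy Has Utility Minus Infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bichuch and Fouque approximate a two-factor investment problem, with factor correlation $1-\eps$, by the problem with perfectly correlated factors. For bounded coefficients they find that the strategy of the limit problem loses only $\O(\eps^2)$. We determine how far this extends, for negative power utility and factors with constant volatility. Take two Ornstein--Uhlenbeck factors with different speeds, correlated with the stock, and a Sharpe ratio that is a convex $C^2$ function of their spread with bounded second derivative. If this function is Lipschitz, the loss is $\O(\eps^2)$. If it is not, the expected utility is $-\infty$ for every $\eps>0$, every horizon and every initial state. In the latter case no correction of finite order to the invested proportion helps, and no Markovian strategy that is independent of $\eps$ and continuous in wealth has a vanishing loss. Yet the expansion of the value function remains accurate, given four derivatives of polynomial growth, and a cash reserve of $\eps^2$ restores a loss of $\O(\eps^2)$. For bounded coefficients we show that the order $\eps^2$ is optimal, and that on the H\"older scale it takes exactly two derivatives for the strategy and four for the value.
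\end{abstract}

{\bf AMS subject classification} 91G10, 93E20, 60H30.\\

{\bf JEL subject classification} G11.\\

{\bf Keywords} Optimal investment, stochastic factors, asymptotic analysis, hedging demand, lower bounds.

\section{Introduction}

When returns and volatilities depend on random factors, the portfolio problem of Merton \cite{Me} rarely has an explicit solution. With power utility and one factor, the distortion transformation of \cite{Za} makes the HJB equation linear. With several factors one usually turns to asymptotics. Factors on separated time scales are treated in \cite{FSZ}, with accuracy proofs in \cite{FHS}.

For factors on a common time scale, Bichuch and Fouque \cite{BF} expand around the case of perfect correlation, where the distortion applies again. If the factor correlation is $1-\eps$, their accuracy theorem makes two assertions. Two linear equations give the value function up to $\O(\eps^2)$, and the \emph{zeroth order strategy}, which is optimal for $\eps=0$, loses only $\O(\eps^2)$. The coefficients, and in particular the Sharpe ratio $\lam$, are assumed to be bounded with two bounded derivatives. Common factor models are unbounded, as is the example in \cite{BF}, for which the authors suggest a stopping argument. One might therefore expect boundedness to be a technical assumption.

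Our aim is to show that, for the strategy, there is a sharp limit to how far it can be relaxed. We work throughout with the utility $x^p/p$, $p<0$, and with factors of constant volatility. The simplest case of our main result, Theorem~\ref{thm:fail}, is the market
\begin{equation}\label{eq:intro}
dZ_i=-\kappa_iZ_i\,dt+dB_i,\quad 0<\kappa_1<\kappa_2,\qquad \lam(z_1,z_2)=1+(z_1-z_2)^2,
\end{equation}
with a nonzero limiting correlation between the stock and the factors. Here the zeroth order strategy has expected utility $-\infty$ for every $\eps>0$ and every horizon. If one adds to the invested proportion any correction that is a polynomial of degree $n$ in $\eps$, the utility is still $-\infty$, except for at most $n$ values of $\eps$. Moreover, every Markovian strategy that does not depend on $\eps$ and is continuous in wealth has a loss bounded away from zero as $\eps\downarrow0$.

Theorem~\ref{thm:acc} shows where the limit lies. The zeroth order strategy does lose only $\O(\eps^2)$ if $\lam$ and the factor drifts have bounded first and second derivatives, even when they are themselves unbounded. The square in \eqref{eq:intro}, on the other hand, can be replaced by a convex function whose slope diverges arbitrarily slowly (Corollary~\ref{cor:dich}). Theorem~\ref{thm:acc} also shows that the failure cannot be detected from the value function, whose expansion holds in the market \eqref{eq:intro}. It is caused by rare, very small values of terminal wealth, and it disappears if a fraction $\eps^2$ of the initial wealth is kept in cash.

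Finally, Theorem~\ref{thm:smooth} shows with bounded coefficients that the order $\eps^2$ and the smoothness assumptions of Theorem~\ref{thm:acc} are optimal. In particular, the value estimate in \cite[Theorem 3]{BF} needs four derivatives, rather than the two stated there.

The closest results outside \cite{BF} concern perturbations of the market price of risk. Continuity of the value is studied in \cite{LZ}. Larsen, Mostovyi and \v{Z}itkovi\'c \cite{LMZ} prove that the unperturbed optimizer loses $\O(\eps^2)$ under an exponential moment condition. Mostovyi and S\^{\i}rbu \cite{MS} construct corrected strategies by stopping, and give an example with $0<p<1$ in which the perturbed value is infinite. Weston \cite{We} shows that, with a random endowment, the value can be discontinuous in a correlation parameter. Explosions of expected utility are also familiar from the Gaussian model of \cite{KO}, and \cite{GR} shows that long-run portfolios can be poor substitutes for finite-horizon ones. In the counterexamples of \cite{MS,We} it is the value that is unstable. In ours the value is regular, and the obstruction applies to whole classes of strategies.

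The idea behind the example is as follows. Suppose that both factors are close to a large level $R$. Under perfect correlation their spread has no noise and opens at a speed of order $R$, so a large Sharpe ratio is imminent. This creates a hedging demand much larger than $R$, although the current Sharpe ratio is small. For $\eps>0$ the spread can stay closed, with a probability of roughly $e^{-CR^2/\eps}$. On that event the investor carries a very large position that earns almost no premium. The resulting loss has an exponent that grows faster than $R^2$, so it outweighs the small probability. We make this rigorous with an entropy inequality of the type used in \cite{BD}. For the positive results we combine that inequality with a change of measure as in \cite{LMZ} and a stopping time, in place of sub- and super-solutions.

Section~\ref{sec:model} sets up the model and recalls the approximation. Section~\ref{sec:acc} proves its accuracy for unbounded Sharpe ratios. Section~\ref{sec:fail} contains the example and the lower bounds, and Section~\ref{sec:smooth} treats smoothness.

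\section{The Model with One Stock and Two Factors}\label{sec:model}

The market consists of a bond with zero interest rate and a stock:
\[
\frac{dS}{S}=\mu(Z)\,dt+\sigma(Z)\,dW,\qquad dZ_i=\alpha_i(Z_i)\,dt+dB_i,\quad i=1,2.
\]
Here $\sigma>0$, and $\lam=\mu/\sigma$ is the Sharpe ratio. This is the model of \cite{BF} with constant factor volatilities, normalized to one. For $k\ge2$ we consider the assumption
\begin{itemize}
\item[$(A_k)$] $\alpha_1,\alpha_2,\lam$ are of class $C^k$. The derivatives of $\alpha_i$ of orders $1,\dots,k$ are bounded. The function $\lam$ and its derivatives up to order $k$ have polynomial growth.
\end{itemize}
The correlations are
\[
d\langle B_1,B_2\rangle=(1-\eps)\,dt,\qquad d\langle W,B_i\rangle=\rho_i\,dt,\qquad \rho_i=\rho+\rho_i^{(1)}\eps,\qquad|\rho|<1.
\]
We always take $0\le\eps\le\eps_0<1$, where $\eps_0$ is such that the correlation matrix is positive definite for $0<\eps\le\eps_0$.

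We build all these markets from one standard Brownian motion $w=(w_1,w_2,w_3)$. Set $(B_1,B_2)^T=\Sigma_\eps w$ and $W=c_\eps\cdot w$, where
\[
\Sigma_\eps=\begin{pmatrix}\sqrt{1-\eps/2}&\sqrt{\eps/2}&0\\ \sqrt{1-\eps/2}&-\sqrt{\eps/2}&0\end{pmatrix},\qquad
c_\eps=\Big(\frac{\rho_1+\rho_2}{2\sqrt{1-\eps/2}},\ \frac{\rho_1-\rho_2}{\sqrt{2\eps}},\ c_{\eps,3}\Big),
\]
with $c_{\eps,3}>0$ chosen so that $|c_\eps|=1$, and $c_0=(\rho,0,\sqrt{1-\rho^2})$. Then $\Sigma_\eps c_\eps=(\rho_1,\rho_2)^T$ and $|\Sigma_\eps-\Sigma_0|+|c_\eps-c_0|\le C\sqrt\eps$.

Fix a horizon $T>0$ and an initial state $Z(0)=z$. Constants $C,c,N>0$ may depend on these and on the model, and may change from line to line. We write $Z^\eps$ when the dependence on $\eps$ matters. With $w^*_t=\sup_{s\le t}|(w_1,w_2)(s)|$, Gronwall's lemma gives
\begin{equation}\label{eq:gron}
|Z^\eps(t)|\le C(1+w^*_t),\qquad |Z^\eps(t)-Z^0(t)|\le C\sqrt\eps\,w^*_t .
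\end{equation}

We describe a strategy by its \emph{exposure} $\xi$, the proportion of wealth in the stock multiplied by $\sigma$. It is admissible if it is progressively measurable and $\int_0^T\xi_t^2dt<\infty$ a.s. The wealth solves
\begin{equation}\label{eq:wealth}
dX=X\xi\,(\lam(Z)\,dt+dW),\qquad X_0=1 .
\end{equation}
For a fixed $p<0$ let
\[
J_\eps(\xi)=\E[X_T^p]\in(0,\infty],\qquad V_\eps=\inf_\xi J_\eps(\xi).
\]
The expected utility of $\xi$ is $J_\eps(\xi)/p$ and the value is $V_\eps/p$. Thus $J_\eps(\xi)=\infty$ means utility $-\infty$. We call $J_\eps(\xi)-V_\eps$ the \emph{loss} of $\xi$.

A Borel function $\xi(t,x,z)$ defines a Markovian strategy through any positive solution of \eqref{eq:wealth} for which $\xi_t=\xi(t,X_t,Z(t))$ is admissible. If there is no such solution we put $J_\eps(\xi)=\infty$. As in \cite{LMZ}, we do not require the amount invested to be square integrable. That requirement is made in \cite{BF}, and imposing it would not affect our lower bounds.

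We write $\SE$ for the stochastic exponential. We will use Bene\v{s}' criterion \cite[Corollary 3.5.16]{KS}: $\SE(\int h\cdot dw)$ is a martingale if $h$ is a progressive functional of $w$ with $|h_t|\le C(1+\sup_{s\le t}|w(s)|)$.

\subsection{Perfectly Correlated Factors}

This subsection and the next recall the construction of \cite{BF}. The regularity they use is proved in Lemma~\ref{lem:reg}. Let
\[
\Gamma=\frac p{1-p}\in(-1,0),\qquad q=\frac1{1+\Gamma\rho^2},\qquad D=\d_{z_1}+\d_{z_2}.
\]
For $Z^0$ started from $z$ at time $t$, define
\begin{equation}\label{eq:Psi0}
F_s=\Gamma\rho\int_t^s\lam(Z^0)\,dw_1+\frac\Gamma2\int_t^s\lam^2(Z^0)\,dr,\qquad \Pz(t,z)=\E_{t,z}\big[e^{F_T}\big].
\end{equation}
Equivalently,
\begin{equation}\label{eq:eF}
e^{F_s}=\SE\Big(\Gamma\rho\int_t^\cdot\lam\,dw_1\Big)_s\exp\Big(\frac{\Gamma}{2q}\int_t^s\lam^2dr\Big).
\end{equation}
The function $\Pz$ solves
\begin{equation}\label{eq:PDE0}
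(\d_t+\L)\Pz=0,\quad\Pz(T,\cdot)=1,\qquad \L=\alpha\cdot\nabla+\tfrac12D^2+\Gamma\rho\lam D+\frac\Gamma{2q}\lam^2 .
\end{equation}
Put $u=q\log\Pz$. The zeroth order strategy has exposure
\begin{equation}\label{eq:xi0}
\xi^0(t,z)=\frac{\lam(z)+\rho\,Du(t,z)}{1-p}.
\end{equation}
Its two terms are the myopic demand and the hedging demand.

\subsection{Perturbation of the Correlations}

Let $X^{0,\eps}$ be the wealth obtained by using $\xi^0$ in the market with parameter $\eps$. Subscripts on $u$ denote derivatives in $z_1,z_2$. By It\^o's formula, the relative drift of $(X^{0,\eps}_t)^pe^{u(t,Z(t))}$ is
\[
\d_tu+\alpha\cdot\nabla u+\tfrac12\operatorname{tr}\big[\Sigma_\eps\Sigma_\eps^T(\nabla^2u+\nabla u\nabla u^T)\big]+p\xi^0(\lam+\rho_1u_1+\rho_2u_2)+\tfrac12p(p-1)(\xi^0)^2 .
\]
This is affine in $\eps$, and it vanishes at $\eps=0$ by \eqref{eq:PDE0}. It therefore equals $\eps f$, where
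\[
f=p\,\xi^0\theta-u_{12}-u_1u_2,\qquad\theta=\rho_1^{(1)}u_1+\rho_2^{(1)}u_2 .
\]
With $h^\eps=p\xi^0c_\eps+\Sigma_\eps^T\nabla u$ we obtain the exact identity
\begin{equation}\label{eq:id}
(X^{0,\eps}_t)^p\,e^{u(t,Z(t))}=e^{u(0,z)}\,\SE\Big(\int h^\eps\cdot dw\Big)_t\exp\Big(\eps\int_0^tf\,ds\Big),
\end{equation}
where $h^\eps$ and $f$ are evaluated at $(s,Z^\eps(s))$. From \eqref{eq:xi0} we also have
\begin{equation}\label{eq:h}
\lam+c_\eps\cdot h^\eps=\xi^0+\eps\theta,\qquad h^0=\Big(\Gamma\rho\lam+\frac{D\Pz}{\Pz},\ 0,\ p\sqrt{1-\rho^2}\,\xi^0\Big).
\end{equation}
The first order correction of \cite{BF} is
\[
\Po(t,z)=\frac1q\,\E_{t,z}\Big[e^{F_T}\int_t^Tf(s,Z^0(s))\,ds\Big].
\]
It solves $(\d_t+\L)\Po+\Pz f/q=0$. Hence $u^{(1)}=q\Po/\Pz$ solves
\begin{equation}\label{eq:PDE1}
\big(\d_t+\alpha\cdot\nabla+\tfrac12D^2+h^0_1D\big)u^{(1)}+f=0,\qquad u^{(1)}(T,\cdot)=0,
\end{equation}
where $h_1^0$ is the first coordinate of $h^0$.

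\section{Accuracy for Unbounded Sharpe Ratios}\label{sec:acc}

\subsection{Regularity and Growth of $\Pz$ and $\Po$}

Let $m=1/|\Gamma|>1$. Its conjugate exponent is $1-p$. Since $mF=-\rho\int\lam\,dw_1-\frac12\int\lam^2dr$, the process $e^{mF}$ is dominated by a stochastic exponential. So
\begin{equation}\label{eq:Lm}
\E_{t,z}\big[e^{mF_\tau}\big]\le1\qquad\text{for every stopping time $\tau$ with values in $[t,T]$.}
\end{equation}
In particular $\Pz\le1$.

\begin{lemma}\label{lem:reg}
Assume $(A_k)$ with $k\ge2$. Then $\Pz$ is a $C^{1,2}$ solution of \eqref{eq:PDE0}. The function $u$ and its $z$-derivatives up to order $k$ are continuous and have polynomial growth, uniformly in $t$. If $\nabla\lam$ and $\nabla^2\lam$ are bounded, then $|\nabla u|^2+|\nabla^2u|\le C(1+|z|^2)$. If $k\ge4$, then $u^{(1)}$ is a $C^{1,2}$ solution of \eqref{eq:PDE1}, and it has polynomial growth together with its first two $z$-derivatives.
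\end{lemma}

\begin{proof}
In this proof the constants do not depend on $(t,z)$. Let $L=1+\E_{t,z}\int_t^T\lam^2ds$, which has polynomial growth in $z$. Jensen's inequality gives $\Pz\ge e^{-L}$. For a random variable $H\ge0$, apply H\"older's inequality to the product $e^{(1-1/L)F_T}\cdot e^{F_T/L}\cdot H$ and use \eqref{eq:Lm}. This gives
\begin{equation}\label{eq:holder}
\frac{\E_{t,z}[e^{F_T}H]}{\Pz}\le(\Pz)^{-1/L}\,\|H\|_{(1-p)L}\le e\,\|H\|_{(1-p)L},
\end{equation}
where $\|\cdot\|_n$ is the norm of $L^n(\P)$.

The noise is additive, so the derivatives of $z\mapsto Z^0(s)$ of orders $1,\dots,k$ are bounded by deterministic constants. Also $\|\sup_s|Z^0(s)|\|_n\le C(\sqrt n+|z|)$ for $n\ge1$. The constant in the Burkholder--Davis--Gundy inequality in $L^n$ grows at most linearly in $n$. It follows that $z\mapsto F_T$ is $k$ times differentiable in every $L^n$, with derivatives continuous in $(t,z)$, and that
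\[
\|\d_z^jF_T\|_n\le C(n+|z|)^N,\qquad 1\le|j|\le k .
\]
Since $e^{F_T}$ is bounded in $L^m$, we may differentiate \eqref{eq:Psi0} under the expectation. Each derivative has the form $\E_{t,z}[e^{F_T}H]$, with $H$ a polynomial in the $\d_z^jF_T$. By \eqref{eq:holder}, its ratio to $\Pz$ has polynomial growth. The same then holds for the derivatives of $u$, and $|u|\le qL$.

If $\nabla\lam$ and $\nabla^2\lam$ are bounded, the stochastic integrals in $\d^j_zF_T$, $|j|=1,2$, have bounded integrands. Then $\|\d_z^jF_T\|_n\le C(\sqrt n+|z|)$ and $L\le C(1+|z|^2)$, and \eqref{eq:holder} gives the stated bound.

By the Markov property, $\Pz(t,z)=\E_{t,z}[e^{F_{t+\delta}}\Pz(t+\delta,Z^0(t+\delta))]$. Apply It\^o's formula to $s\mapsto e^{F_s}\Pz(t+\delta,Z^0(s))$. Its local martingale part is a martingale, by \eqref{eq:Lm} and the growth bounds. Dividing by $\delta$ and letting $\delta\downarrow0$ shows that the right time derivative of $\Pz$ is $-\L\Pz$. This function is continuous, so \eqref{eq:PDE0} holds classically.

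If $k\ge4$, then $f$ has two continuous $z$-derivatives of polynomial growth. The same differentiation and \eqref{eq:holder} show that $\d_z^j\Po/\Pz$ has polynomial growth for $|j|\le2$. The Markov identity for $\Po$ has the additional term $q^{-1}\E_{t,z}\int_t^{t+\delta}e^{F_s}\Pz f\,ds$, which produces the source term in its equation.
\end{proof}

\subsection{A Bound Valid for All Strategies}

The next lemma serves both the positive and the negative results. It combines Jensen's inequality under a change of measure with the num\'eraire property of the log-optimal portfolio.

\begin{lemma}\label{lem:ent}
Let $d\Q/d\P=\SE(\int h\cdot dw)_T$ define a probability measure equivalent to $\P$, and let $b=\lam(Z)+c_\eps\cdot h$. Suppose that $\E^\Q\int_0^T(|h|^2+b^2)\,dt<\infty$. Then every admissible $\xi$ satisfies
\[
\log J_\eps(\xi)\ge\frac{|p|}2\,\E^\Q\int_0^T(\xi-b)^2dt-\frac12\,\E^\Q\int_0^T\big(|p|\,b^2+|h|^2\big)dt .
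\]
\end{lemma}

\begin{proof}
We have $\lam\,dt+dW=b\,dt+dW^\Q$ for a $\Q$-Brownian motion $W^\Q$. Let $X^b$ be the wealth with exposure $b$. Then $\E^\Q\log X^b_T=\frac12\E^\Q\int_0^Tb^2dt$, and $\Xi=X/X^b=\SE(\int(\xi-b)\,dW^\Q)$.

Let $\tau_n$ be the first time that $\int_0^t(\xi-b)^2ds$ reaches $n$, capped at $T$. We have $-\log\Xi_T\ge-\log\Xi_{\tau_n}+1-\Xi_T/\Xi_{\tau_n}$ and $\E^\Q[\Xi_T/\Xi_{\tau_n}]\le1$. Taking expectations and letting $n\to\infty$ gives
\[
\E^\Q[-\log\Xi_T]\ge\frac12\E^\Q\int_0^T(\xi-b)^2dt .
\]
Finally,
\[
J_\eps(\xi)=\E^\Q\exp\Big(-|p|\log\Xi_T-|p|\log X_T^b-\log\frac{d\Q}{d\P}\Big).
\]
The exponent has an integrable negative part, and $\E^\Q\log\frac{d\Q}{d\P}=\frac12\E^\Q\int_0^T|h|^2dt$. Jensen's inequality completes the proof.
\end{proof}

\subsection{The Accuracy Result}

The \emph{reserve strategy} keeps $\eps^2$ in the bond and invests the rest according to $\xi^0$. Its wealth is $\eps^2+(1-\eps^2)X^{0,\eps}$, and its exposure is the Markovian rule
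\[
\hat\xi^\eps(t,x,z)=(1-\eps^2/x)\,\xi^0(t,z).
\]

\begin{theorem}\label{thm:acc}
Assume $(A_2)$. Then $V_0=J_0(\xi^0)=\Pz(0,z)^q$, and the following hold as $\eps\downarrow0$.
\begin{itemize}
\item[(a)] $V_\eps=V_0+\O(\eps)$ and $J_\eps(\hat\xi^\eps)-V_\eps=\O(\eps^2)$.
\item[(b)] If $\nabla\lam$ and $\nabla^2\lam$ are bounded, then $J_\eps(\xi^0)-V_\eps=\O(\eps^2)$.
\item[(c)] If $(A_4)$ holds, then $V_\eps=\big(\Pz(0,z)+\eps\Po(0,z)\big)^q+\O(\eps^2)$.
\item[(d)] If admissible strategies $\xi^\eps$ satisfy $J_\eps(\xi^\eps)-V_\eps\to0$ along a sequence, then $\int_0^T(\xi^\eps_t-\xi^0(t,Z^0(t)))^2dt\to0$ in probability along that sequence.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a stopped change of measure.} Let $\tau=T\wedge\inf\{t:w^*_t\ge\eps^{-\gamma}\}$. By \eqref{eq:gron} and Lemma~\ref{lem:reg}, on $[0,\tau]$ we have
\[
|f(t,Z^\eps)|\le C\eps^{-N\gamma},\qquad|h^\eps(t,Z^\eps)-h^0(t,Z^0)|\le C\eps^{1/2-N\gamma}.
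\]
Fix $0<\gamma<1/(2N)$. For small $\eps$ the second quantity is at most $1$, and $G=\eps\int_0^\tau f\,dt$ satisfies $|G|\le1$.

Let $\Q$ and $\Q^0$ be the Girsanov transforms of $\P$ with the bounded kernels $h=h^\eps(t,Z^\eps)\ind_{\{t\le\tau\}}$ and $h^0(t,Z^0)\ind_{\{t\le\tau\}}$. The kernels differ by at most $1$, so $\E^{\Q^0}[(d\Q/d\Q^0)^2]\le e^T$. Integrating out $w_3$ and using \eqref{eq:h} and \eqref{eq:PDE0}, we find that the density of $\Q^0$ on $\sigma(w_1,w_2)$ is
\[
\SE\Big(\int h_1^0\,dw_1\Big)_\tau=\frac{e^{F_\tau}\Pz(\tau,Z^0(\tau))}{\Pz(0,z)} .
\]
By \eqref{eq:Lm}, this is bounded in $L^m(\P)$ uniformly in $\eps$. Hence $\Q(A)\le C\,\P(A)^{1/(2-2p)}$ for all $A\in\sigma(w_1,w_2)$.

It follows that $w_T^*$ has Gaussian tails under $\Q$, uniformly in $\eps$. All moments of $\sup_t|Z^\eps(t)|$ under $\Q$ are therefore bounded, and
\begin{equation}\label{eq:exit}
\P(\tau<T)+\Q(\tau<T)\le C\exp(-c\,\eps^{-2\gamma}).
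\end{equation}
In particular $\E^\Q G^2=\O(\eps^2)$. We set
\[
\ell_\eps=u(0,z)+\E^\Q G=u(0,z)+\O(\eps).
\]

\emph{Step 2: lower bound.} Let $b$ be as in Lemma~\ref{lem:ent}. By \eqref{eq:h}, $b=\xi^0+\eps\theta$ up to time $\tau$, and $b=\lam$ afterwards. Up to $\tau$ we thus have $\xi^0b-\frac12(\xi^0)^2=\frac12(b^2-\eps^2\theta^2)$. Take logarithms in \eqref{eq:id} at time $\tau$, and then $\Q$-expectations:
\[
\frac p2\,\E^\Q\int_0^\tau(b^2-\eps^2\theta^2)\,dt+\E^\Q u(\tau,Z(\tau))=\ell_\eps+\frac12\E^\Q\int_0^T|h|^2dt .
\]
The variables $u(\tau,Z(\tau))$ and $\int_\tau^Tb^2dt$ vanish on $\{\tau=T\}$ and are bounded in $L^2(\Q)$. By \eqref{eq:exit}, their expectations are $\O(\eps^2)$. Lemma~\ref{lem:ent} now gives, for every admissible $\xi$,
\begin{equation}\label{eq:lower}
\log J_\eps(\xi)\ge\ell_\eps-C\eps^2+\frac{|p|}2\,\E^\Q\int_0^T(\xi-b)^2dt .
\end{equation}
For $\eps=0$, the same computation with a stopping level tending to infinity gives $\log J_0(\xi)\ge u(0,z)$. Since $J_0(\xi^0)\le e^{u(0,z)}$ by \eqref{eq:id}, the assertion about $V_0$ follows.

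\emph{Step 3: proof of (a).} By \eqref{eq:id} and the inequality $e^G\le1+G+G^2$,
\begin{equation}\label{eq:upper}
\E\big[(X_T^{0,\eps})^p\,\ind_{\{\tau=T\}}\big]\le e^{u(0,z)}\,\E^\Q e^G\le\exp(\ell_\eps+C\eps^2).
\end{equation}
Therefore
\[
J_\eps(\hat\xi^\eps)\le(1-\eps^2)^p\exp(\ell_\eps+C\eps^2)+\eps^{2p}\,\P(\tau<T)\le e^{\ell_\eps}+C\eps^2 .
\]
Together with \eqref{eq:lower}, this proves $V_\eps=e^{\ell_\eps}+\O(\eps^2)$ and (a).

\emph{Step 4: proof of (b).} Now $|f|+|h^\eps|^2\le C(1+|z|^2)$ by Lemma~\ref{lem:reg}. For $n\in(1,2]$, identity \eqref{eq:id} gives
\[
(X_T^{0,\eps})^{pn}\le\SE\Big(n\int h^\eps\cdot dw\Big)_T\exp\Big(C(\eps+n-1)\big(1+\sup_t|Z(t)|^2\big)\Big).
\]
The first factor is a probability density, by Bene\v{s}' criterion. Under the new measure the drift of $Z$ has linear growth, uniformly in $n$ and $\eps$, so $\sup_t|Z(t)|$ has uniformly Gaussian tails. For $n$ close enough to $1$, the expectation $\E[(X_T^{0,\eps})^{pn}]$ is therefore bounded for small $\eps$. By H\"older's inequality and \eqref{eq:exit}, the event $\{\tau<T\}$ contributes $\O(\eps^2)$ to $J_\eps(\xi^0)$. With \eqref{eq:upper}, this proves (b).

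\emph{Step 5: proof of (c).} Under $\Q$ and up to time $\tau$, the process $Z$ has covariance $\Sigma_\eps\Sigma_\eps^T$ and drift $\alpha+p\xi^0(\rho_1,\rho_2)^T+\Sigma_\eps\Sigma_\eps^T\nabla u$. Both are affine in $\eps$, and at $\eps=0$ they give the operator in \eqref{eq:PDE1}. It\^o's formula, Lemma~\ref{lem:reg} and \eqref{eq:exit} yield
\[
\E^\Q\int_0^\tau f\,dt=u^{(1)}(0,z)-\E^\Q u^{(1)}(\tau,Z(\tau))+\O(\eps)=u^{(1)}(0,z)+\O(\eps).
\]
So $\ell_\eps=u(0,z)+\eps u^{(1)}(0,z)+\O(\eps^2)$, which gives (c).

\emph{Step 6: proof of (d).} By \eqref{eq:lower}, $\E^\Q\int_0^T(\xi^\eps-b)^2dt\to0$. The variables $\log(d\Q/d\P)$ are bounded in $L^1(\P)$, so $\P(A)\le e^M\Q(A)+C/M$ for every event $A$ and every $M>0$. Hence $\int_0^T(\xi^\eps-b)^2dt\to0$ in $\P$-probability. Finally, $\sup_t|b_t-\xi^0(t,Z^0(t))|\to0$ in probability, by \eqref{eq:gron} and \eqref{eq:exit}.
\end{proof}

\section{An Example in Which the Zeroth Order Strategy Fails}\label{sec:fail}

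In this section we assume
\begin{equation}\label{eq:OU}
\alpha_i(z_i)=-\kappa_iz_i,\qquad0<\kappa_1<\kappa_2,\qquad\rho\ne0 .
\end{equation}
We use the level $y_1=(z_1+z_2)/2$ and the half-spread $y_2=(z_1-z_2)/2$ as coordinates, and keep the same names for functions. Then $D=\d_{y_1}$. With $\kappa=(\kappa_1+\kappa_2)/2$ and $\nu=(\kappa_2-\kappa_1)/2\in(0,\kappa)$, the factors satisfy
\begin{equation}\label{eq:Y}
dY_1=(\nu Y_2-\kappa Y_1)\,dt+\sqrt{1-\eps/2}\,dw_1,\qquad dY_2=(\nu Y_1-\kappa Y_2)\,dt+\sqrt{\eps/2}\,dw_2 .
\end{equation}
We consider Sharpe ratios that grow at most linearly along the diagonal $y_2=0$ and superlinearly next to it:
\begin{itemize}
\item[$(H_1)$] $|\lam|\le C(1+|y_1|)(1+|y_2|)^N$ for some $C$ and $N$.
\item[$(H_2)$] For each $\delta\in(0,1)$, $|\lam|/y_1\to\infty$ as $y_1\to\infty$, uniformly over $\delta y_1\le y_2\le y_1$.
\end{itemize}
Examples are $1+(z_1-z_2)^2$ and $z_1^2-z_2^2$. Both satisfy $(A_4)$, so parts (a) and (c) of Theorem~\ref{thm:acc} apply to them.

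\begin{theorem}\label{thm:fail}
Assume \eqref{eq:OU}, $(A_2)$, $(H_1)$ and $(H_2)$. For every $p<0$, every $T>0$ and every initial state, the following hold.
\begin{itemize}
\item[(i)] $J_\eps(\xi^0)=\infty$ for every $\eps\in(0,\eps_0]$.
\item[(ii)] For any Borel functions $\zeta_1,\dots,\zeta_n$ of $(t,z)$, there are at most $n$ values of $\eps\in(0,\eps_0]$ for which $J_\eps(\xi^0+\eps\zeta_1+\dots+\eps^n\zeta_n)$ is finite.
\item[(iii)] Let $\xi^\eps$ be either a Borel rule $\xi(t,x,z)$ that is continuous in $x$ and independent of $\eps$, or a rule $\sum_{j=0}^n\eps^j\zeta_j(t,z)$ with arbitrary Borel coefficients. Then
\[
\liminf_{\eps\downarrow0}\big(J_\eps(\xi^\eps)-V_\eps\big)>0 .
\]
\end{itemize}
\end{theorem}

The proof compares two growth rates along the diagonal. When $\eps>0$, an exposure with finite utility grows at most linearly there. The hedging demand computed at $\eps=0$ grows faster.

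\subsection{A Necessary Condition for Finite Utility}

Let $\G$ be the set of Borel functions $\xi(t,y)$ such that
\[
\sup_{r\ge0}\ \frac1{1+r^2}\int_{T/4}^{T/2}\int_{-1}^1\int_r^{r+1}\xi(t,y)^2\,dy_1\,dy_2\,dt<\infty .
\]
It is a vector space, and it does not depend on $\eps$.

\begin{lemma}\label{lem:nec}
Assume \eqref{eq:OU} and $(H_1)$. If a Borel rule $\xi(t,z)$ has $J_\eps(\xi)<\infty$ for some $\eps\in(0,\eps_0]$, then $\xi\in\G$.
\end{lemma}

\begin{proof}
In this proof the constants may depend on $\eps$ and on $J_\eps(\xi)$, but not on $r\ge0$. Since $\eps>0$, there is a unique $h$ with $h_3=0$ and
\[
\Sigma_\eps h_t=-\alpha(Z(t))+\frac{4r}T\,\ind_{\{t\le T/4\}}\,(1,1)^T .
\]
It satisfies $|h_t|\le C(r+|Z(t)|)$, so it defines a probability measure $\Q$ by Bene\v{s}' criterion. For a $\Q$-Brownian motion $w^\Q$,
\[
Y_1(t)=Y_1(0)+r\min(4t/T,1)+\sqrt{1-\eps/2}\;w_1^\Q(t),\qquad Y_2(t)=Y_2(0)+\sqrt{\eps/2}\;w_2^\Q(t).
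\]
By $(H_1)$, $\E^\Q\int_0^T(\lam^2+|h|^2)\,dt\le C(1+r^2)$. Lemma~\ref{lem:ent} and the inequality $\xi^2\le2(\xi-b)^2+2b^2$ then give
\[
\E^\Q\int_0^T\xi(t,Y(t))^2dt\le C(1+r^2).
\]
For $t\in[T/4,T/2]$, the $\Q$-density of $Y(t)$ on $[r,r+1]\times[-1,1]$ is bounded below by a positive constant independent of $r$ and $t$. The claim follows.
\end{proof}

\subsection{Growth of the Hedging Demand}

\begin{lemma}\label{lem:super}
Under the assumptions of Theorem~\ref{thm:fail}, for every $T'<T$,
\begin{equation}\label{eq:super}
\lim_{R\to\infty}\ \sup_{t\le T',\,|y_2|\le1}\frac{u(t,R,y_2)}{R^2}=-\infty .
\end{equation}
Consequently $\xi^0\notin\G$, and $\xi^0(t,\cdot)$ is not identically zero for any $t<T$.
\end{lemma}

\begin{proof}
Start \eqref{eq:Y} with $\eps=0$ from $(R,y_2)$ at time $t\le T'$, where $R\ge1$ and $|y_2|\le1$. For $0<s_0\le T-T'$, let
\[
A=\Big\{\sup_{s\le s_0}|w_1(t+s)-w_1(t)|\le R/8\Big\},\qquad\text{so that}\quad\P(A^c)\le2e^{-R^2/(128s_0)} .
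\]
On $A$, Gronwall's lemma gives $|Y(t+s)|\le CR$ for $s\le s_0$, with $C$ independent of $s_0$. Hence
\[
|Y_1(t+s)-R|\le R/8+CRs,\qquad|Y_2(t+s)|\le1+CRs .
\]
Fix any sufficiently small $s_0$ and take $R$ large. On $A$ we then have $R/2\le Y_1\le2R$ and $|Y_2|\le\nu R/(4\kappa)$ throughout $[t,t+s_0]$. So $Y_2$, which has no noise, increases at rate at least $\nu R/4$. For $s\in[s_0/2,s_0]$ and large $R$ it follows that
\[
\frac{\nu s_0}{32}\,Y_1(t+s)\le\frac{\nu Rs_0}8-1\le Y_2(t+s)\le Y_1(t+s).
\]
By $(H_2)$, on $A$ we have $\int_t^T\lam^2ds\ge M(R)R^2$, where $M(R)\to\infty$ is deterministic and does not depend on $t$ or $y_2$.

Use \eqref{eq:eF} on $A$, and H\"older's inequality with \eqref{eq:Lm} on $A^c$. This gives
\[
\Pz(t,R,y_2)\le\exp\Big(-\frac{|\Gamma|}{2q}M(R)R^2\Big)+\P(A^c)^{1/(1-p)} .
\]
The upper limit in \eqref{eq:super} is therefore at most $-q/(128(1-p)s_0)$. Letting $s_0\downarrow0$ proves \eqref{eq:super}.

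By $(H_1)$, $\lam\in\G$. Suppose that $\xi^0\in\G$. Since $\rho\neq0$, \eqref{eq:xi0} gives $\d_{y_1}u\in\G$. Apply the Cauchy--Schwarz inequality on each box in the definition of $\G$, and sum over $r=0,\dots,R-1$. For integers $R\ge1$ this yields
\[
\int_{T/4}^{T/2}\int_{-1}^1|u(t,R,y_2)-u(t,0,y_2)|\,dy_2\,dt\le CR^2,
\]
which contradicts \eqref{eq:super}. Similarly, $\xi^0(t,\cdot)\equiv0$ would give $|\d_{y_1}u(t,y_1,0)|\le C(1+|y_1|)$, which again contradicts \eqref{eq:super}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

Part (i) follows from Lemmas~\ref{lem:nec} and~\ref{lem:super}.

For (ii), suppose that $J_\eps$ is finite for $n+1$ distinct values of $\eps$. The corresponding $n+1$ rules lie in $\G$, by Lemma~\ref{lem:nec}. By Lagrange interpolation at $\eps=0$, the function $\xi^0$ is a linear combination of them with constant coefficients. So $\xi^0\in\G$, which contradicts Lemma~\ref{lem:super}.

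For (iii), suppose that the loss tends to zero along a sequence $\eps\downarrow0$. We show that the leading term of the rule must be $\xi^0$. By Theorem~\ref{thm:acc}(d),
\begin{equation}\label{eq:conv}
\int_0^T\big(\xi_t^\eps-\xi^0(t,Z^0(t))\big)^2dt\to0\quad\text{in probability.}
\end{equation}
Fix $t>0$. The Gaussian vector $Z^0(t)$ is nondegenerate, because $e^{-\kappa_1s}$ and $e^{-\kappa_2s}$ are linearly independent. Thus $Z^\eps(t)\to Z^0(t)$ almost surely, and the laws converge in total variation. Consequently,
\begin{equation}\label{eq:lusin}
\Phi(Z^\eps(t))\to\Phi(Z^0(t))\quad\text{in probability}
\end{equation}
for every Borel map $\Phi$ from $\R^2$ to a separable metric space. Indeed, by Lusin's theorem, $\Phi$ is continuous on a compact set that contains $Z^0(t)$ with probability close to one. For small $\eps$ this set also contains $Z^\eps(t)$ with probability close to one.

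For a polynomial rule, apply \eqref{eq:lusin} to each $\zeta_j(t,\cdot)$. With \eqref{eq:conv}, this shows that $\zeta_0=\xi^0$ almost everywhere. A change on a null set does not affect $J_\eps$, since $Z^\eps(t)$ has a density. So (ii) gives a contradiction.

For a rule $\xi(t,x,z)$, let $\bar X=X^{0,0}$ be the optimal wealth at $\eps=0$. By \eqref{eq:conv}, the wealth at time $t$ converges in probability to $\bar X_t$. Apply \eqref{eq:lusin} to $z\mapsto\xi(t,\cdot,z)\in C(0,\infty)$, with the topology of locally uniform convergence. We obtain
\begin{equation}\label{eq:agree}
\xi(t,\bar X_t,Z^0(t))=\xi^0(t,Z^0(t))\qquad dt\otimes d\P\text{-a.e.}
\end{equation}
Given $w_1$, the variable $\log\bar X_t$ is Gaussian with variance $(1-\rho^2)\int_0^t\xi^0(s,Z^0(s))^2ds$. This variance is positive whenever $Z^0(t/2)$ lies in the open set $\{\xi^0(t/2,\cdot)\ne0\}$, which is nonempty by Lemma~\ref{lem:super}. The pair $(Z^0(t/2),Z^0(t))$ has a positive density on $\R^4$. It follows that every null set for the law of $(\bar X_t,Z^0(t))$ is Lebesgue null in $(0,\infty)\times\R^2$.

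By \eqref{eq:agree} and continuity in $x$, for almost every $(t,z)$ we have $\xi(t,x,z)=\xi^0(t,z)$ for all $x>0$. Hence $J_\eps(\xi)=J_\eps(\xi^0)=\infty$ for every $\eps>0$, which is a contradiction. \qed

\subsection{The Exact Threshold for Convex Functions of the Spread}

\begin{corollary}\label{cor:dich}
Assume \eqref{eq:OU}, and let $\lam=\Lambda(z_1-z_2)$, where $\Lambda\in C^2(\R)$ is convex and $\Lambda''$ is bounded. If $\Lambda$ is Lipschitz, then $J_\eps(\xi^0)-V_\eps=\O(\eps^2)$. Otherwise conclusions (i)--(iii) of Theorem~\ref{thm:fail} hold. In both cases the reserve strategy loses $\O(\eps^2)$.
\end{corollary}

\begin{proof}
Assumptions $(A_2)$ and $(H_1)$ hold. The first and last assertions are parts (b) and (a) of Theorem~\ref{thm:acc}. If $\Lambda$ is not Lipschitz, then $\Lambda'(+\infty)=+\infty$ or $\Lambda'(-\infty)=-\infty$. In the first case $(H_2)$ holds. The second reduces to the first on replacing $Z$ by $-Z$, which only changes the signs of $\rho$, of the $\rho_i^{(1)}$ and of the initial state.
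\end{proof}

The slope $\Lambda'$ may diverge as slowly as we wish. So in Theorem~\ref{thm:acc}(b), boundedness of $\nabla\lam$ cannot be relaxed to $|\nabla\lam(z)|\le\omega(|z|)$ for any positive increasing function $\omega$ that tends to infinity.

\begin{remark}
The damage is done by the hedging demand. The myopic exposure $\lam/(1-p)$ gives $X_T^p=\SE(\Gamma\int\lam\,dW)_T\exp(\frac\Gamma2\int_0^T\lam^2dt)$, so it always has $J_\eps\le1$. If $\rho=0$, or if $\kappa_1=\kappa_2$ and $\lam$ depends only on the spread, then $\xi^0$ is myopic. Thus Corollary~\ref{cor:dich} needs both $\rho\ne0$ and $\kappa_1\ne\kappa_2$.
\end{remark}

\section{Limits of Accuracy with Bounded Coefficients}\label{sec:smooth}

It remains to examine the order $\eps^2$ and the number of derivatives in Theorem~\ref{thm:acc}. Take $\alpha_i=0$, $\rho_i^{(1)}=0$, $\rho\ne0$, $\sigma=1$ and the initial state $z=0$. For $\beta>0$, in the coordinates of Section~\ref{sec:fail}, let
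\begin{equation}\label{eq:rough}
\lam=1+g(y_2)\,\varphi(y_1),\qquad g(y)=\Big(\frac{y^2}{1+y^2}\Big)^{\beta/2},\qquad\varphi=1+\tanh .
\end{equation}
Then $1\le\lam\le3$. For non-integer $\beta$, $\lam$ belongs to the H\"older class $C^\beta_b$. For $\beta=2$ it is smooth with bounded derivatives. At $\eps=0$ the variable $y_2$ is only a parameter, so \eqref{eq:xi0} defines $\xi^0$ for every $\beta>0$.

\begin{theorem}\label{thm:smooth}
In the market \eqref{eq:rough}, the following hold with constants $c>0$.
\begin{itemize}
\item[(i)] If $0<\beta\le2$, then $J_\eps(\xi^0)-V_\eps\ge c\,\eps^\beta$ for small $\eps$.
\item[(ii)] If $2<\beta<4$, then $V_\eps=V_0-c\,\eps^{\beta/2}+o(\eps^{\beta/2})$. In particular, no number $V'$ satisfies $V_\eps=V_0+\eps V'+\O(\eps^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
We have $u(t,y)=U(t,y_1,g(y_2))$, where $U(t,y_1,\eta)$ corresponds to the Sharpe ratio $1+\eta\varphi(y_1)$, $\eta\in[0,1]$. By \eqref{eq:Psi0}, $U$ is smooth in $(y_1,\eta)$ with bounded derivatives. Moreover $U|_{\eta=0}=\Gamma(T-t)/2$, and Girsanov's theorem gives
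\[
\psi(t,y_1):=\d_\eta U|_{\eta=0}=\Gamma\int_t^T\E\,\varphi\big(y_1+\Gamma\rho(s-t)+w_1(s-t)\big)\,ds .
\]
Let $\eta_t=g(Y_2(t))=g(\sqrt{\eps/2}\,w_2(t))$ and $\delta=(\eps/2)^{\beta/2}$. Then $\eta_t/\delta$ increases to $|w_2(t)|^\beta$ as $\eps\downarrow0$. Along the paths,
\begin{equation}\label{eq:xiexp}
(1-p)\,\xi^0=1+\eta\,(\varphi+\rho\,\d_{y_1}\psi)+\O(\eta^2).
\end{equation}

Let $d\hat\P/d\P=\SE(\Gamma W)_T$ and $\hat W_t=W_t-\Gamma t$. Under $\hat\P$, the process $w_2$ is a Brownian motion independent of $(\hat W,Y_1)$. The process $Y_1$ is Gaussian with drift $\Gamma\rho$, and $d\langle\hat W,Y_1\rangle=\rho\,dt$.

For a constant $a\in[-1,1]$, put $\chi=\xi^0+a\delta-1/(1-p)$ and $I=\int_0^T\eta_t\varphi(Y_1(t))\,dt$. Solving \eqref{eq:wealth} gives
\[
J_\eps(\xi^0+a\delta)=e^{\Gamma T/2}\,\hat\E e^K,\qquad K=\Gamma I+p\int_0^T\chi\,d\hat W+p\int_0^T\big(\chi\eta\varphi-\tfrac12\chi^2\big)dt .
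\]
Since $|\chi|\le C(\eta+\delta)$ and $\eta\le1$, the variable $K$ is $\O(\delta)$ in every $L^n(\hat\P)$ and has bounded exponential moments. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\hat\E e^K=1+\Gamma\hat\E I+\frac{\Gamma^2}2\hat\E I^2+p\,\hat\E\int_0^T\Big(\chi\eta\varphi-\frac{1-p}2\chi^2\Big)dt+p\Gamma\,\hat\E\Big[I\int_0^T\chi\,d\hat W\Big]+\O(\delta^3).
\end{equation}
Subtract the case $a=0$ and use \eqref{eq:xiexp}:
\begin{equation}\label{eq:diff}
e^{-\Gamma T/2}\big(J_\eps(\xi^0+a\delta)-J_\eps(\xi^0)\big)=pa\delta\,\Delta+\tfrac12p(p-1)Ta^2\delta^2+\O(\delta^3),
\end{equation}
where
\[
\Delta=\Gamma\,\hat\E[I\hat W_T]-\rho\,\hat\E\int_0^T\eta_t\,\d_{y_1}\psi(t,Y_1(t))\,dt .
\]

Let $n_t=\E\varphi'(\Gamma\rho t+w_1(t))>0$ and $m_\beta=\E|w_2(1)|^\beta$. Uniformly in $t$, we have $\hat\E\eta_t=\delta(m_\beta t^{\beta/2}+o(1))$ and
\[
\hat\E\big[\varphi(Y_1(t))\hat W_T\big]=\rho\,t\,n_t+o(1),\qquad\hat\E\,\d_{y_1}\psi(t,Y_1(t))=\Gamma\int_t^Tn_s\,ds+o(1).
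\]
The first of these identities is Gaussian integration by parts. By independence and Fubini's theorem,
\[
\Delta=\delta\,\Gamma\rho\,m_\beta\,\frac\beta{\beta+2}\int_0^Tt^{1+\beta/2}\,n_t\,dt+o(\delta).
\]
The coefficient of $\delta$ is not zero. For a fixed small $a$ of the appropriate sign, the right side of \eqref{eq:diff} is therefore at most $-c\delta^2$ when $\eps$ is small. Since $V_\eps\le J_\eps(\xi^0+a\delta)$, this proves (i).

If $2<\beta<4$, then $\lam$ is $C^2$ with bounded derivatives, and Theorem~\ref{thm:acc}(b) applies. With \eqref{eq:taylor} for $a=0$, it gives $V_\eps=e^{\Gamma T/2}(1+\Gamma\hat\E I)+\O(\eps^2)$. Here $V_0=e^{\Gamma T/2}$, $\Gamma<0$, and $\hat\E I/\delta$ has a positive limit. This proves (ii).
\end{proof}

\begin{remark}
For $2<\beta<4$, the market \eqref{eq:rough} satisfies the hypotheses of \cite[Theorem 3]{BF} as stated. The exposure $\xi^0$ is bounded, hence admissible in the sense of \cite{BF}, so the value defined there is within $\O(\eps^2)$ of ours. Part (ii) thus shows that the value estimate of that theorem requires more smoothness. Its proof uses two derivatives of $\Po$, whose source term already contains two derivatives of $\Pz$, and the operator $\L$ does not smooth in $y_2$ here. For constant factor volatilities, Theorem~\ref{thm:acc} shows that four derivatives suffice, and that the near-optimality of $\xi^0$ at a given initial state is true with two.
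\end{remark}

\section{Conclusion}

For negative power utility and constant factor volatilities, the two parts of the perfect-correlation approximation have different ranges of validity. The expansion of the value needs four derivatives and tolerates a Sharpe ratio of polynomial growth. The zeroth order strategy needs only two derivatives, but it can have utility $-\infty$ once the Sharpe ratio is not Lipschitz. In our Ornstein--Uhlenbeck examples, a vanishing loss is out of reach for every finite expansion of the invested proportion, and for every wealth-continuous Markovian strategy that ignores $\eps$. An accurate expansion of the value function therefore does not certify the strategy derived from it. Keeping $\eps^2$ in cash recovers the loss $\O(\eps^2)$ and requires no further equation to be solved.

{\small
\begin{thebibliography}{99}

\bibitem{BF} M. Bichuch and J.-P. Fouque. Optimal investment with correlated stochastic volatility factors. \emph{Mathematical Finance} 33, 2023. Theorem numbers refer to arXiv:1908.07626.

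\bibitem{BD} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Annals of Probability} 26, 1998.

\bibitem{FHS} J.-P. Fouque, R. Hu and R. Sircar. Sub- and supersolution approach to accuracy analysis of portfolio optimization asymptotics in multiscale stochastic factor markets. \emph{SIAM Journal on Financial Mathematics} 13, 2022.

\bibitem{FSZ} J.-P. Fouque, R. Sircar and T. Zariphopoulou. Portfolio optimization and stochastic volatility asymptotics. \emph{Mathematical Finance} 27, 2017.

\bibitem{GR} P. Guasoni and S. Robertson. Portfolios and risk premia for the long run. \emph{Annals of Applied Probability} 22, 2012.

\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Second edition, Springer, 1991.

\bibitem{KO} T. S. Kim and E. Omberg. Dynamic nonmyopic portfolio behavior. \emph{Review of Financial Studies} 9, 1996.

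\bibitem{LMZ} K. Larsen, O. Mostovyi and G. \v{Z}itkovi\'c. An expansion in the model space in the context of utility maximization. \emph{Finance and Stochastics} 22, 2018. arXiv:1410.0946.

\bibitem{LZ} K. Larsen and G. \v{Z}itkovi\'c. Stability of utility-maximization in incomplete markets. \emph{Stochastic Processes and their Applications} 117, 2007.

\bibitem{Me} R. C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{Journal of Economic Theory} 3, 1971.

\bibitem{MS} O. Mostovyi and M. S\^{\i}rbu. Sensitivity analysis of the utility maximisation problem with respect to model perturbations. \emph{Finance and Stochastics} 23, 2019. arXiv:1705.08291.

\bibitem{We} K. Weston. Stability of utility maximization in nonequivalent markets. \emph{Finance and Stochastics} 20, 2016. arXiv:1410.0915.

\bibitem{Za} T. Zariphopoulou. A solution approach to valuation with unhedgeable risks. \emph{Finance and Stochastics} 5, 2001.

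\end{thebibliography}
}

\end{document}
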